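# Generating the Chvátal Closure from the Objective Function Cuts along a Typical Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior point method can read a Gomory cut from its dual slacks at any feasible iterate. We ask what the cuts along one central path achieve together. Consider a bounded, strictly feasible relaxation of a pure integer program, in standard form with integer data and with no two variables proportional. We show that for most large integer objective functions, every Chvátal–Gomory inequality is implied by one of these cuts. Objective coefficients with polynomially many bits suffice. For a fixed nondegenerate relaxation with $m$ equations and a random objective of size $N\to\infty$, it is enough to use duality gaps up to slightly more than $N^{1-1/m}$, and this exponent is best possible. If no variable is determined by the equations, the exponent $1/2$ suffices for almost all right hand sides. If the constraint matrix is connected, then for almost all right hand sides the full path generates the closure for every integer objective. These results concern the continuous path and do not give an efficient separation algorithm.

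## 1 Introduction

The objective row of an optimal simplex tableau supplies one Gomory cutting plane [13]. Mitchell [16] observed that the dual slacks of an interior point method can replace the reduced costs. If $y$ is a dual iterate with slacks $z$ and $b^Ty$ is fractional, then

$$f(b^Ty)+\sum_{i=1}^n f(z_i)x_i\ \ge\ 1 \tag{1}$$

is valid for the integer program, where $f$ denotes the fractional part. He presented (1) as a substitute for the tableau cut which is available before optimality. However, (1) changes as the iterate moves, so a central path carries a whole family of cuts. In this paper we ask which polytope this family defines.

Each member of the family is a Chvátal–Gomory cut, so the best possible answer is the Chvátal closure [3]. This may seem too much to expect. The family has one parameter, and the closure is defined by an $m$-dimensional space of multipliers. Even the fractional cuts from the tableaux of all bases can fail to give the closure [5, 6]. Nevertheless, the closure is the typical answer, because the dual path comes close to every multiplier vector modulo one.

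Section 2 reduces the question to this density property. In section 3 we prove it for every bounded, strictly feasible relaxation without proportional variables, after the objective has been scaled and slightly perturbed. Degeneracy is allowed. In section 4 we fix the relaxation and determine which multipliers appear at each scale of the duality gap when the objective is large and random. For example, take the perfect matching relaxation of a complete graph on $m$ nodes, with a nondegenerate optimal vertex and weights of size $N$. Only $O(m^3)$ blossom inequalities appear at gaps well below $\sqrt N$, and all of them have appeared by gaps well above $\sqrt N$. In section 5 we allow an arbitrary objective, at the price of requiring a connected matrix and a typical right hand side.

The closest earlier work on one-parameter families of cuts concerns the integer multiples of one multiplier vector. These were introduced by Gomory [13]. Aliev and Letchford [1] studied their distribution modulo one, using covering radii and lattice transference, in order to select a strong cut. Their multipliers use only constraints which are tight at the point being separated. We use transference in a similar way in section 4.2. Kronecker's theorem was applied to Chvátal closures by Dadush *et al.* [8]. The equidistribution of dilated curves on a torus goes back to Randol [20] (see also Kra *et al.* [15]), and Lemma 2 is a quantitative form of the standard Fourier argument. The algebraic geometry of the central path is developed by De Loera *et al.* [9]. Yamagishi *et al.* [21] use a whole sequence of dual iterates for the related purpose of fixing variables. We know of no earlier result which obtains the closure from the trajectory of one linear program.

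### 1.1 Notation

The matrix $A\in\mathbb Z^{m\times n}$ has rank $m<n$ and columns $a^1,\dots,a^n$, and $b\in\mathbb Z^m$. We always assume that

$$P=\{x: Ax=b,\ x\ge0\}$$

is bounded and contains a strictly positive point. We minimize $c^Tx$ over the integer points of $P$. The relaxation is *reduced* if no two variables are proportional as functions on $P$, so no inequality is listed twice. It is *nondegenerate* if every vertex has $m$ positive components.

The norm $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, $X=\mathrm{diag}(x)$, and $x^{-1}=X^{-1}e$. Rounding and $f$ act componentwise. We use $B$ for both a basis and its matrix, and $R$ for the nonbasic indices. A set $Y\subseteq\mathbb R^m$ is *$\delta$-dense* in $W$ if each point of $W$ is within distance $\delta$ of $Y+\mathbb Z^m$.

For $c\in\mathbb R^n$ and $\mu>0$, the central path $x(c,\mu),y(c,\mu),z(c,\mu)$ is the unique solution of

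$$Ax=b,\qquad A^Ty+z=c,\qquad z=\mu x^{-1},\qquad x>0 .$$

It is smooth in $(c,\mu)$ and has duality gap $n\mu$. For $t>0$ we have $x(tc,t\mu)=x(c,\mu)$ and $y(tc,t\mu)=t\,y(c,\mu)$.

## 2 Cuts and multipliers

Let $c$ be integral, $y\in\mathbb R^m$ and $z=c-A^Ty$. Whenever $Ax=b$, we have

$$s_y(x):=\lceil A^Ty\rceil^Tx-\lceil b^Ty\rceil=f(z)^Tx-f(-b^Ty). \tag{2}$$

We call $s_y(x)\ge0$ the *cut from $y$*. It is exactly (1) if $b^Ty$ is fractional, and it is redundant otherwise. The function $s_y$ is integral at integer points and exceeds $-1$ on $P$. On $P$ it depends only on $y$ modulo $\mathbb Z^m$.

A Chvátal–Gomory inequality has the form $d^Tx\ge\lceil\beta\rceil$, where $d\in\mathbb Z^n$ and $\beta=\min_P d^Tx$. The closure consists of the points of $P$ satisfying all of them. We call $Y$ *complete* if each such inequality is implied on $P$ by the cut from a single $y\in Y$. The cuts from a complete set define the closure.

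Since $P$ is bounded, there is a vector $r$ with $A^Tr\ge e$. It can be chosen to depend only on $A$ and to have polynomial encoding length. Let $\Delta$ be the largest absolute value of an $m\times m$ minor of $A$, let $\alpha=\max_i\|a^i\|_1$, and put

$$\rho=\frac1{4\alpha\Delta\, b^Tr}.$$

Here $\rho\le1/4$, because $b^Tr\ge e^Tx\ge\|b\|_1/\alpha$ for $x\in P$, and $b\neq0$.

**Lemma 1** *A set which is $\rho$-dense in $\mathbb R^m$ is complete.*

**Proof:** Given $d$ and $\beta$, duality provides $y^0$ with $A^Ty^0\le d$ and $b^Ty^0=\beta$. The denominator of $\beta$ is at most $\Delta$, so $\beta\ge\lceil\beta\rceil-1+1/\Delta$. Every $y$ within $\rho$ of $y^0-\alpha\rho r$ satisfies

$$0\le A^T(y^0-y)\le2\alpha\rho A^Tr .$$

Multiplying by a point of $P$ gives $0\le\beta-b^Ty\le1/(2\Delta)$. Hence $\lceil A^Ty\rceil\le d$ and $\lceil b^Ty\rceil=\lceil\beta\rceil$. $\square$

We write $\langle\varphi\rangle_J$ for the average of $\exp(2\pi i\varphi)$ over an interval $J$. If $|\varphi'|\ge\eta_1>0$ and $|\varphi''|\le\eta_2$ on $J$, then integration by parts gives

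$$|\langle\varphi\rangle_J|\le\frac1{\eta_1|J|}+\frac{\eta_2}{\eta_1^2}. \tag{3}$$

**Lemma 2** *Let $V\subseteq\mathbb R^m$ be a subspace, $\gamma:J\to V$ a continuous curve, $0<\delta\le1/2$, and $M(\delta)=\lceil m\delta^{-m-1}\rceil$. Assume $|\langle g^T\gamma\rangle_J|\le\delta^m/2$ for every integer vector $g\notin V^\perp$ with $\|g\|\le M(\delta)$. Then $\gamma(J)$ is $\delta$-dense in $V$.*

**Proof:** Let $\psi$ be the periodization of $\prod_k\delta^{-1}\max\{0,1-|y_k|/\delta\}$. Its Fourier coefficients are

$$\hat\psi(g)=\prod_k\left(\frac{\sin\pi\delta g_k}{\pi\delta g_k}\right)^2\ge0 .$$

They sum to $\psi(0)=\delta^{-m}$, and $\hat\psi(0)=1$. Those with $\|g\|>M(\delta)$ sum to at most $2m\delta^{-m-1}/(\pi^2M(\delta))<1/4$.

Fix $w\in V$ and average the Fourier series of $\psi(\gamma-w)$ over $J$. The terms with $g\in V^\perp$ contribute at least $1$. The others have total modulus at most $1/2+1/4$. Thus $\psi(\gamma-w)$ is positive somewhere on $J$. $\square$

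Differentiating the equations of the central path gives

$$dy=(AX^2A^T)^{-1}(AX^2\,dc-b\,d\mu),\qquad \mu\,dx=x\,d\mu-X^2(dc-A^Tdy). \tag{4}$$

In particular,

$$\partial y/\partial\mu=-q(x),\qquad\text{where } q(x):=(AX^2A^T)^{-1}b. \tag{5}$$

## 3 Perturbing the objective function

To apply Lemma 2, we must rule out a linear relation which holds for the velocities of all central paths.

**Lemma 3** *If the relaxation is reduced and $g\ne0$, then $g^Tq(x)$ does not vanish at every strictly positive point of $P$.*

**Proof:** Suppose that it does. By (5), $g^Ty(c,\mu)$ is independent of $\mu$. The function $\Gamma(c)=g^Ty(c,1)$ therefore satisfies $\Gamma(tc)=t\,g^Ty(c,1/t)=t\Gamma(c)$ for $t>0$. It is differentiable at the origin, so it is linear, say $\Gamma(c)=h^Tc$.

For each strictly positive $x\in P$ we have $y(x^{-1},1)=0$, and hence $\sum_ih_i/x_i=0$. By homogeneity, this identity holds on an open subset of the linear span of $P$. On that space the $x_i$ are nonzero, pairwise nonproportional linear forms. Their reciprocals have distinct poles, so $h=0$. This contradicts $\Gamma(c+A^Tg)=\Gamma(c)+g^Tg$. $\square$

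**Theorem 1** *There is a polynomial $\Pi$ with the following property. Assume the relaxation is reduced. Let $c^0\in\mathbb Z^n$, let $\varepsilon\in(0,1)$ be rational, and let $\sigma$ be the encoding length of $(A,b,c^0,\varepsilon)$. Let $N\ge2^{\Pi(\sigma)}$ be an integer, and choose $c$ uniformly among the integer vectors with $\|c-Nc^0\|\le\varepsilon N$. With probability at least $1-\varepsilon$, the set*

$$\{y(c,\mu):\ \varepsilon N/2\le n\mu\le\varepsilon N\}$$

*is complete.*

**Proof:** The symbols $E_1,E_2,\dots$ denote bounds of the form $2^{\mathrm{poly}(\sigma)}$. Put $\mu_0=\varepsilon/(2n)$ and $Q=c^0+[-2,2]^n$.

We first bound the path for $(\tilde c,\mu)\in Q\times[\mu_0,2\mu_0]$. Averaging $n$ vertices, the $i$th of which maximizes $x_i$, gives a strictly positive $x^0\in P$ of polynomial encoding length. The identity

$$z^Tx^0=\tilde c^T(x^0-x)+n\mu$$

bounds $z$, and hence also $y$ and $x^{-1}=z/\mu$. So $\|x\|,\|x^{-1}\|,\|y\|\le E_1$. The Cauchy–Binet formula gives $\det(AX^2A^T)\ge E_1^{-2m}$.

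Let $\mathcal G$ be the set of nonzero integer vectors with $\|g\|\le M(\rho)$. It has $2^{\mathrm{poly}(\sigma)}$ members. By (4), the functions

$$F_g(\tilde c,\mu)=g^Tq(x(\tilde c,\mu)),\qquad g\in\mathcal G,$$

have Lipschitz constant at most $E_2$ on $Q\times[\mu_0,2\mu_0]$.

Next we show that $F_g$ is rarely small. Fix a basis $B$ and use $\xi=x_R$ as coordinates on $\{Ax=b\}$. By Lemma 3,

$$\Omega_g(\xi)=(\det B)^{2m}\det(AX^2A^T)\,g^Tq(x)$$

is a nonzero polynomial. It has integer coefficients and degree at most $2m-2$.

A nonzero integer polynomial of degree at most $D$ on $[0,E]^l$ has modulus at least $\delta^D$ outside a set of volume $2D\delta E^{l-1}$, for any $0<\delta\le1$. To see this, let $k$ be its degree in the first variable and apply induction to its leading coefficient, which has degree at most $D-k$. Then exclude the values of the first variable within $\delta$ of one of the $k$ roots.

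Now $\tilde c=\mu_0x^{-1}+A^Ty$ at $\mu=\mu_0$. As a function of $(\xi,y)$, this expression has Jacobian determinant at most $E_3$ in modulus wherever the bounds $E_1$ hold. Consequently,

$$\mathrm{vol}\{\tilde c\in Q:\ |F_g(\tilde c,\mu_0)|<\delta^{2m}/E_4\}\le E_5\delta .$$

Take $\delta=\varepsilon^{n+1}/(E_5|\mathcal G|)$ and $\eta=\delta^{2m}/(2E_4)$, so that $1/\eta\le2^{\mathrm{poly}(\sigma)}$. The set $Q'$ of points of $Q$ where $|F_g(\tilde c,\mu_0)|<2\eta$ for some $g\in\mathcal G$ has volume at most $\varepsilon^{n+1}$.

Call $c$ bad if $|F_g(c/N,\mu_0)|<\eta$ for some $g\in\mathcal G$. When $N\ge E_2/\eta$, the disjoint cubes $c/N+[0,1/N)^n$ belonging to bad vectors lie in $Q'$. There are thus at most $\varepsilon^{n+1}N^n$ bad vectors, among at least $(\varepsilon N)^n$ candidates.

Finally, let $c$ not be bad. Let $J$ be the interval starting at $\mu_0$ with length $\min\{\mu_0,\eta/(2E_2)\}$. For $g\in\mathcal G$, the function

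$$\varphi(\tau)=g^Ty(c,N\tau)=Ng^Ty(c/N,\tau)$$

has $|\varphi'|\ge N\eta/2$ and $|\varphi''|\le NE_2$ on $J$. By (3), $|\langle\varphi\rangle_J|\le E_6/N$. This is at most $\rho^m/2$ for a suitable $\Pi$, and Lemmas 2 and 1 finish the proof. $\square$

The assumption that the relaxation is reduced cannot simply be dropped. Take the constraints $x_1=x_2$ and $2x_1+x_3=1$. The closure is the point $(0,0,1)$. On every central path $z_1=z_2$, so the slope of $s_y$ as a function of $x_1$ has the parity of $c_1+c_2$. When this is even, $s_y$ is integral at both vertices of $P$, and no cut from the path removes any point.

## 4 The size of the duality gap

We now fix the relaxation, let the size $N$ of the objective grow, and ask how close to optimality the closure can be found. Given a function $G=G(N)>0$, put

$$Y(c,G)=\{y(c,\mu):0<n\mu\le G\}.$$

We write $G\gg H$, or $H\ll G$, if $G/H\to\infty$. *With high probability* means with probability tending to one as $N\to\infty$.

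### 4.1 Expanding the path at a vertex

Let $v$ be a vertex with support $S$, and let $C_v$ be the open cone of objectives for which $v$ is the unique minimizer. The central path is analytic at $\mu=0$ [14]. We need this jointly in $c$, so we include the argument.

Substitute $x=v+\mu\xi$ with $\xi\in\ker A$. The central path equations say that $c-z$ is orthogonal to $\ker A$, where

$$z_i=1/\xi_i\quad(i\notin S),\qquad z_i=\mu/(v_i+\mu\xi_i)\quad(i\in S). \tag{6}$$

At $\mu=0$, they say that $\xi$ minimizes $c^T\xi-\sum_{i\notin S}\log\xi_i$ over $\ker A$. For $c\in C_v$ a minimizer exists. The Hessian is positive definite on $\ker A$, because the columns indexed by $S$ are independent. By the implicit function theorem, $\xi(c,\mu)$ is analytic near $C_v\times\{0\}$. Hence

$$y(c,\mu)=y^{(0)}(c)+\mu y^{(1)}(c)+\mu^2y^{(2)}(c)+\cdots$$

with coefficients analytic on $C_v$. Define

$$\Lambda_k=\{g\in\mathbb Z^m:\ g^Ty^{(j)}\equiv0\text{ on }C_v\text{ for }1\le j\le k\},\qquad V_k=\Lambda_k^\perp .$$

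The multipliers fill out the subspaces $V_1\subseteq V_2\subseteq\cdots$ in turn as the gap passes $1,\ N^{1/2},\ N^{2/3},\dots$

**Theorem 2** *Fix $k\ge1$ and $\delta>0$. Choose $c$ uniformly among the integer points of $C_v$ with $\|c\|\le N$. The following hold with high probability.*

*(i) If $G\ll N^{1-1/(k+1)}$, every point of $Y(c,G)$ is within $\delta$ of $y^{(0)}(c)+V_k$.*

*(ii) If $G\gg N^{1-1/k}$, then $Y(c,G)$ is $\delta$-dense in $y^{(0)}(c)+V_k$.*

**Proof:** We may assume $\delta\le1$. For each integer vector $g\notin\Lambda_k$ with $\|g\|\le M(\delta/2)$, let $j(g)\le k$ be the first positive index with $g^Ty^{(j(g))}\not\equiv0$. These finitely many analytic functions vanish on sets of measure zero. So for any $\varepsilon>0$ there is a compact set $K\subset C_v$ on which none of them vanishes, and which contains $c/N$ with probability at least $1-\varepsilon$ for large $N$. It suffices to treat $c/N\in K$.

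Uniformly for such $c$, as $\tau\to0$,

$$y(c,N\tau)-y^{(0)}(c)=N\sum_{j=1}^k\tau^jy^{(j)}(c/N)+O(N\tau^{k+1}).$$

The sum lies in $V_k$. Under the assumption of (i), the error tends to zero for $\tau\le G/(nN)$. This proves (i).

For (ii), decrease $G$ if necessary so that the assumption of (i) also holds. Let $\tau_0=G/(2nN)$ and $J=[\tau_0,2\tau_0]$. Take $g$ as above, $j=j(g)$, and $\varphi(\tau)=g^Ty(c,N\tau)$. On $J$, $|\varphi'|$ is at least a positive constant times $N\tau_0^{j-1}$, while $|\varphi''|=O(N\tau_0^{j-2})$. By (3),

$$|\langle\varphi\rangle_J|=O\big(1/(N\tau_0^j)\big)\to0,$$

since $N\tau_0^k\to\infty$. The orthogonal projection of $y(c,N\tau)-y^{(0)}(c)$ onto $V_k$ differs from that vector by $o(1)$. Lemma 2, applied to the projection with parameter $\delta/2$, gives (ii). $\square$

At a nondegenerate vertex with basis $B$, the subspaces can be read from the tableau. Write its rows as

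$$x_i=v_i(1-p_i^Tx_R),\qquad i\in B,$$

which defines $m$ points $p_i\in\mathbb Q^{n-m}$.

**Lemma 4** *(a) If $v$ is nondegenerate, then*

$$B^TV_k=\{(F(p_i)/v_i)_{i\in B}:\ F\text{ is a polynomial of degree at most }k-1\}.$$

*(b) If the relaxation is reduced, then $V_m=\mathbb R^m$ at every nondegenerate vertex, and $V_{2m-1}=\mathbb R^m$ at every vertex.*

**Proof:** (a) Let $g=Bh$. By (6),

$$g^T(y^{(0)}-y)=h^Tz_B=\sum_{j\ge0}\mu^{j+1}H_j(\xi_R(c,\mu)),\qquad H_j(u):=\sum_{i\in B}\frac{h_i}{v_i}(p_i^Tu)^j. \tag{7}$$

The entries of $\xi_R(c,0)$ are the reciprocals of the reduced costs, so this vector ranges over the whole positive orthant. If $H_j$ is the first nonzero polynomial in (7), then the first Taylor coefficient which does not vanish identically is that of $\mu^{j+1}$. Therefore $g$ annihilates $y^{(1)},\dots,y^{(k)}$ exactly when $H_0,\dots,H_{k-1}$ are zero. Equivalently, $\sum_ih_iF(p_i)/v_i=0$ for every $F$ of degree at most $k-1$. These conditions are rational, and (a) follows by taking orthogonal complements.

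(b) In a reduced relaxation the $p_i$ are distinct. Polynomials of degree at most $m-1$ interpolate arbitrary values at $m$ distinct points, which gives the first claim.

Now let $v$ be any vertex and $g\ne0$. At $x=v+\xi$, the function $\det(AX^2A^T)\,g^Tq(x)$ is a polynomial in $\xi\in\ker A$ of degree at most $2m-2$. It is nonzero by Lemma 3. Choose $\bar\xi\in\ker A$, positive off $S$, where its lowest homogeneous part does not vanish. Put $c_i=1/\bar\xi_i$ off $S$ and $c_i=0$ on $S$. Then $c\in C_v$ and $\xi(c,0)=\bar\xi$. The determinant is bounded on $P$, so along this path $|g^T\partial y/\partial\mu|$ is at least a positive constant times $\mu^{2m-2}$ for small $\mu$. Thus $g\notin\Lambda_{2m-1}$. $\square$

The cones $C_v$ cover $\mathbb R^n$ up to a null set. Combining Theorem 2 with Lemmas 1 and 4 gives the following.

**Corollary 1** *Assume the relaxation is reduced, and choose $c$ uniformly among the integer vectors with $\|c\|\le N$. If $G\gg N^{1-1/(2m-1)}$, then $Y(c,G)$ is complete with high probability. For a nondegenerate relaxation, $G\gg N^{1-1/m}$ suffices.*

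These gaps exceed one, so the test in [16] for cutting off the current iterate does not apply. However, when $G\ll N$ the iterates involved approach the optimal vertex with high probability. A fixed Chvátal–Gomory inequality violated by that vertex is then also violated by those iterates. Hence the cut implying it cuts off the iterate from which it was read.

### 4.2 A square root bound

For most right hand sides, the exponent can be taken independent of $m$. The reason is that $V_2$ is very dense modulo one, even when it is a proper subspace. Let $\mathcal B(T)$ be the set of integer vectors $b$ with $\|b\|\le T$ in the interior of the cone generated by the columns of $A$. Its size has order $T^m$.

**Theorem 3** *Fix $A$, and assume that no variable is determined by the equations $Ax=b$. For all but $o(T^m)$ vectors $b\in\mathcal B(T)$ the following holds. If $c$ is uniform among the integer vectors with $\|c\|\le N$, and $G\gg\sqrt N$, then $Y(c,G)$ is complete with high probability.*

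**Proof:** Constants in this proof depend only on $A$. By assumption, $\ker A$ contains an integer vector $w$ with no zero entry. Let $\theta=1/(4m)$. Discard $b$ unless, for every basis $B$, the integer vector $u=|\det B|B^{-1}b$ satisfies

$$|u_i|\ge T^{1-\theta},\qquad\gcd(u_i,u_j)\le T^\theta\quad(i\ne j).$$

The map $b\mapsto u$ is injective into a box of side $O(T)$, and $\sum_{l>T^\theta}l^{-2}=O(T^{-\theta})$. So only $O(T^{m-\theta})$ vectors are discarded. The remaining relaxations are nondegenerate.

Take a vertex with basis $B$ and a nonzero $g\in\Lambda_2$. Put $h=|\det B|B^{-1}g\in\mathbb Z^m$. The condition $H_1(w_R)=0$ from (7) reads

$$\sum_{i\in B}h_iw_i/u_i^2=0 .$$

Choose $i$ with $h_i\ne0$. Then $u_i^2$ divides $h_iw_i\prod_{j\ne i}u_j^2$, and therefore divides $h_iw_i\prod_{j\ne i}\gcd(u_i,u_j)^2$. It follows that $|h_iw_i|\ge T^{2-2m\theta}=T^{3/2}$. Thus every nonzero vector of $\Lambda_2$ has length at least a constant times $T^{3/2}$.

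The orthogonal projection of $\mathbb Z^m$ onto $V_2^\perp$ is the lattice dual to $\Lambda_2$. By Banaszczyk's theorem [2], the Euclidean covering radius of a lattice of rank at most $m$, multiplied by the length of a shortest nonzero dual vector, is at most $m/2$. So every translate of $V_2$ is $O(T^{-3/2})$-dense in $\mathbb R^m$; this is trivially true if $\Lambda_2=\{0\}$. Since $1/\rho=O(T)$, each translate is $(\rho/2)$-dense when $T$ is large. Apply Theorem 2(ii) with $k=2$ and $\delta=\rho/2$, and then Lemma 1. $\square$

### 4.3 Lower bounds

We first show that the exponent for nondegenerate relaxations in Corollary 1 cannot be lowered.

**Theorem 4** *For each $m\ge2$ there is a reduced nondegenerate relaxation with $m$ equations and a vertex $v$ with the following property. If $c$ is chosen as in Theorem 2 and $G\ll N^{1-1/m}$, then with high probability $Y(c,G)$ is not complete.*

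**Proof:** Let $L=2^{m+1}$ and $\beta=Lm-1$. Use variables $x_0,\dots,x_m$ and equations

$$Li\,x_0+x_i=\beta,\qquad i=1,\dots,m .$$

This relaxation is reduced and nondegenerate. Since $x_0<1$ on $P$, the inequality $x_0\le0$ is a Chvátal–Gomory inequality. Let $v=(0,\beta,\dots,\beta)$. Here $B=I$, the vector $y^{(0)}(c)$ is integral, and $p_i=Li/\beta$. By Lemma 4(a), $V_{m-1}$ is orthogonal to the vector $h$ with $h_i=(-1)^i\binom{m-1}{i-1}$. By Theorem 2(i), with high probability $h^Ty$ is within $1/(4\beta)$ of an integer for all $y\in Y(c,G)$.

Suppose the cut from $y$ implies $x_0\le0$. On $P$, the function $s_y$ is affine in $x_0$ with integer coefficients. It must vanish at $v$ and have slope at most $-1$. With $\zeta_i=\beta f(z_i)$ for $1\le i\le m$, equation (2) gives

$$\sum_i\zeta_i<1,\qquad\sum_ii\,\zeta_i\ge m-1/L .$$

Hence $\zeta_m\ge1-1/L$ and $\sum_{i<m}\zeta_i\le1/L$, so $1/2\le|h^T\zeta|\le5/4$. But $h^Ty\equiv-h^T\zeta/\beta\pmod 1$. Thus $h^Ty$ is at least $1/(2\beta)$ from every integer, and $y\notin Y(c,G)$. $\square$

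The square root threshold occurs in a familiar problem. Let $A$ be the node-edge incidence matrix of the complete graph on an even number $m\ge10$ of nodes, and let $b=e$. For a node set $U$, let $\chi^U$ be its incidence vector and $\partial U$ the set of edges leaving it. The blossom inequalities of Edmonds [10] are $x(\partial U)\ge1$, for $|U|$ odd and $3\le|U|\le m-3$. There are $2^{m-2}-m$ of them, and each is equivalent on $P$ to a Chvátal–Gomory inequality.

**Theorem 5** *In this relaxation, let $v$ take the value $1/2$ on disjoint odd cycles which cover the nodes, and choose $c$ as in Theorem 2. The following hold with high probability. If $G\gg\sqrt N$, every blossom inequality is implied on $P$ by a cut from $Y(c,G)$. If $G\ll\sqrt N$, at most $\binom m3+m$ of them are.*

**Proof:** The vertex $v$ is nondegenerate. Its nonbasic edges form a connected nonbipartite graph, so their columns have rank $m$. The $p_i$ are therefore linearly independent. Lemma 4(a) gives $V_1=\mathbb Re$ and $V_2=\mathbb R^m$. The first claim follows from Theorem 2(ii) and Lemma 1.

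The vector $y^{(0)}(c)$ is half-integral, so it is congruent to $\chi^W/2$ for some node set $W$. If $G\ll\sqrt N$, then by Theorem 2(i) we may assume that every $y\in Y(c,G)$ is within $1/(2m)$ of $\chi^W/2+\mathbb Re+\mathbb Z^m$.

Suppose the cut from such a $y$ implies $t(x):=(x(\partial U)-1)/2\ge0$. By Farkas' lemma, $\kappa t-s_y\ge0$ on $P$ for some $\kappa>0$. Both $t$ and $s_y$ then vanish at the perfect matchings with exactly one edge in $\partial U$. The average of these matchings is strictly positive, so $s_y=\kappa t$ throughout $P$. A matching with three edges in $\partial U$ shows that $\kappa$ is an integer. A point of $P$ with $x(\partial U)=0$ shows that $\kappa<2$, since $s_y>-1$. Thus $\kappa=1$, and (2) gives

$$f(z)=\tfrac12\chi^{\partial U}+A^Tw\qquad\text{for some $w$ with } e^Tw<\tfrac12 .$$

We have $w_i+w_j\ge0$ whenever $i\ne j$ lie on the same side of $U$. If three or more numbers have nonnegative pairwise sums, at most one is negative, and its modulus is at most the sum of all of them. Applying this to each side gives $\|w\|_1\le3e^Tw<3/2$.

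Also $A^T(y+w+\chi^U/2)$ is integral, so $y+w+\chi^U/2\in\mathbb Re+\mathbb Z^m$. Therefore $w$ is within $1/(2m)$ of $\chi^{U\triangle W}/2+\mathbb Re+\mathbb Z^m$. For any real $\lambda$, the distances of $\lambda$ and $\lambda+1/2$ from $\mathbb Z$ sum to $1/2$. Consequently,

$$\|w\|_1\ge\tfrac12\min\{|U\triangle W|,\ m-|U\triangle W|\}-\tfrac12 .$$

After complementing $U$ if necessary, $|U\triangle W|\le3$. The parity of this number is fixed, which leaves at most $\binom m3+m$ choices. $\square$

## 5 Using the analytic center

So far the objective has been large and random. At the other end of the path it ceases to matter. As $\mu\to\infty$, the point $x(c,\mu)=x(c/\mu,1)$ tends to the analytic center $\hat x=x(0,1)$. Put $\hat q=-y(0,1)$. Then $A^T\hat q=\hat x^{-1}$, so $q(\hat x)=\hat q$, and $\hat q$ is a solution of

$$\Phi(p):=\sum_{i=1}^n\frac{a^i}{p^Ta^i}=b. \tag{8}$$

We will show that its coordinates are usually linearly independent over $\mathbb Q$.

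Call $A$ *connected* if its columns cannot be divided into two nonempty sets whose spans meet only at the origin; that is, its matroid is connected. This condition is necessary for independence. Indeed, given such a division into $n_1$ and $n_2$ columns, write $b=b^1+b^2$ accordingly. Then $\hat q^Tb^j=n_j$, and $\hat q$ is orthogonal to the nonzero rational vector $n_2b^1-n_1b^2$.

We use two known facts.

- A simple connected matroid with at least two elements has an element whose contraction is connected. This is the dual of the fact that a minimally connected matroid has a two-element cocircuit; see Murty [17] and Oxley [19, section 4.3].
- Let $\ell_1,\dots,\ell_n$ be real linear forms which span the dual space and represent a simple connected matroid of rank at least two. Then the hyperplanes $\ell_i=0$, $i\ge2$, cut out at least one bounded region in $\{\ell_1=1\}$. The number of these regions is the beta invariant [22], which is positive for connected matroids [7].

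**Lemma 5** *Let $\ell_1,\dots,\ell_n$ be nonzero linear forms on $\mathbb R^m$ which span the dual space and represent a connected matroid. Let $w_i>0$, and put $\Psi(p)=\sum_iw_i\ell_i/\ell_i(p)$. Then there are $m$ linearly independent points at which $\Psi$ is defined and takes the same value.*

**Proof:** The derivative of $\Psi$ is negative definite wherever $\Psi$ is defined. We use induction on $m$, the case $m=1$ being trivial. Proportional forms can be merged by adding their weights. After renumbering, we may then assume that the restrictions of $\ell_2,\dots,\ell_n$ to $H=\ker\ell_1$ are nonzero and represent a connected matroid.

Let $\Psi_0$ be the sum with its first term omitted. By induction, there are a basis $u^1,\dots,u^{m-1}$ of $H$ and a linear form $\beta$ on $\mathbb R^m$ such that each $\Psi_0(u^k)$ agrees with $\beta$ on $H$. For small $\varepsilon>0$, we find $m$ independent solutions of

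$$\Psi(p)=\ell_1/\varepsilon+\beta. \tag{9}$$

Fix $t$ with $\ell_1(t)=1$, and write $p=u+\varepsilon st$ with $u\in H$. Then (9) becomes

$$(\Psi_0(p)-\beta)|_H=0,\qquad w_1/s-1+\varepsilon(\Psi_0(p)-\beta)(t)=0 .$$

At $\varepsilon=0$, each $(u,s)=(u^k,w_1)$ is a solution with nonsingular Jacobian. The implicit function theorem gives solutions of (9) which converge to $u^1,\dots,u^{m-1}$.

For the last solution, maximize $\sum_{i\ge2}w_i\log|\ell_i|$ over a bounded region in the hyperplane $\{\ell_1=\sum_iw_i\}$. The maximizer $p^*$ satisfies $\Psi(p^*)=\lambda\ell_1$, and evaluating both sides at $p^*$ gives $\lambda=1$. By the inverse function theorem, there are points $p^*(\varepsilon)\to p^*$ with $\Psi(p^*(\varepsilon))=\ell_1+\varepsilon\beta$. Then $\varepsilon p^*(\varepsilon)$ solves (9). Since $p^*\notin H$, the $m$ solutions are independent for small $\varepsilon$. $\square$

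**Theorem 6** *Fix a connected matrix $A$. For all but $O(T^{m-1/2}\log T)$ vectors $b\in\mathcal B(T)$, the coordinates of $\hat q$ are linearly independent over $\mathbb Q$. For each such $b$, every $c\in\mathbb Z^n$ and every $\mu_1>0$, the set $\{y(c,\mu):\mu\ge\mu_1\}$ is dense modulo $\mathbb Z^m$, and hence complete.*

**Proof:** Consider the set of $b\in\mathbb C^m$ for which the complex solutions of (8) span $\mathbb C^m$. This set is constructible. By Lemma 5 and the inverse function theorem, it contains a nonempty open subset of $\mathbb R^m$. It therefore contains the complement of an algebraic hypersurface.

Since $\Phi$ has a nonsingular derivative at real points, the function field $\mathbb Q(p)$ is a finite extension of $\mathbb Q(\Phi(p))$. Choose a primitive element $\omega(p)$. There are an irreducible polynomial $F\in\mathbb Z[b,t]$ and a vector $\Theta\in\mathbb Q(b)[t]^m$ such that

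$$F(\Phi(p),\omega(p))=0,\qquad p=\Theta(\Phi(p),\omega(p)).$$

The image under $\Phi$ of the set where a denominator vanishes has dimension less than $m$. So, for $b$ outside a further hypersurface, these identities hold at every solution of (8).

The two hypersurfaces contain $O(T^{m-1})$ integer points of norm at most $T$. Cohen's quantitative form of Hilbert's irreducibility theorem [4] states that $F(b,\cdot)$ is irreducible over $\mathbb Q$ for all but $O(T^{m-1/2}\log T)$ integer points of norm at most $T$.

Let $b$ avoid all these exceptions, and suppose $g^T\hat q=0$ with $g$ rational. The rational polynomial $g^T\Theta(b,\cdot)$ vanishes at the root $\omega(\hat q)$ of $F(b,\cdot)$, so it vanishes at every root. Thus $g$ is orthogonal to every solution of (8), and $g=0$.

By Kronecker's theorem, the ray $\{-s\hat q:s\ge0\}$ is dense modulo $\mathbb Z^m$. For any $\delta>0$, compactness shows that a segment $0\le s\le L$ is $\delta$-dense in $\mathbb R^m$, as are its translates. By (5),

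$$y(c,\mu+s)-y(c,\mu)\to-s\hat q\qquad\text{as }\mu\to\infty,$$

uniformly for $0\le s\le L$. Density follows, and Lemma 1 gives completeness. $\square$

The dual slacks can also be put into the stronger mixed integer formula of Gomory [12]. With $f_0=f(-b^Ty)\ne0$, this gives

$$\sum_{i=1}^n\min\left\{\frac{f(z_i)}{f_0},\frac{1-f(z_i)}{1-f_0}\right\}x_i\ge1. \tag{10}$$

As $y$ ranges over $\mathbb R^m$, these inequalities define the split closure of $P$ [18, 5].

**Corollary 2** *For connected $A$, the nonexceptional vectors $b$ of Theorem 6, and every integer objective, the cuts (10) along the central path define the split closure of $P$.*

**Proof:** A point of $P$ outside the split closure violates (10) for some $y$. The coefficients are periodic in $y$, and continuous where $f_0\ne0$. So the point violates (10) for an open set of multipliers modulo $\mathbb Z^m$, and the path meets this set. $\square$

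## 6 Conclusions

The objective function cuts along one central path typically generate the entire Chvátal closure. For a reduced relaxation, this holds with probability close to one after scaling and perturbing the objective using polynomially many bits. For a connected matrix and almost all right hand sides, it holds for every integer objective. For large random objectives, the duality gap controls which multipliers are available, and at a nondegenerate vertex the thresholds are determined by polynomial interpolation on the normalized rows of the tableau.

These are statements about the continuous path. An algorithm visits few of its points, and separation over the closure is NP-hard [11], so we do not expect that the right stopping point can always be found efficiently. We have also not determined the best exponent for degenerate reduced relaxations; our upper bound is $1-1/(2m-1)$, compared with the sharp value $1-1/m$ in the nondegenerate case.
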